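# NONEXPANSIVE FUNCTIONS ATTAINING EVERY GRADIENT IN THE DUAL BALL ARE GENERIC ON $\ell_2$ AND ON $\mathcal C[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a separable Banach space, the Gâteaux derivatives of a generic Lipschitz function with gradients in a given weak\* compact convex set form one fixed weak\* compact set, the same on every open subset of the domain. In finite dimensions this set is the closure of the extreme points. For nonexpansive functions on an infinite dimensional uniformly smooth space, and also on $\mathcal C[0,1]$, it is the whole dual ball, and each value is taken on a set that is not Haar null. We also compute it for $c_0$, $\ell_1$, $L_1[0,1]$ and every separable $\mathcal C(K)$.

## 1. Introduction and definitions

Let $E$ be a real separable Banach space with closed unit ball $B$ and dual ball $B^*$, and put $B(x,r):=x+rB$. Fix a nonempty bounded open convex set $A\subset E$ and a nonempty $w^*$-compact convex set $C\subset E^*$ with support function $\sigma_C$. After scaling we may suppose $C\subset B^*$. The space
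$$\mathcal N_C:=\{f:A\to\mathbb R\mid f(x)-f(y)\le\sigma_C(x-y)\text{ for all }x,y\in A\}$$
is complete in the uniform metric $\rho$. A property is *generic* if it holds on a residual set. The members of $\mathcal N_{B^*}$ are the *nonexpansive* functions.

We write $\mathcal X_C$ for the corresponding class of functions on $E$. Each $f\in\mathcal N_C$ extends to the member $\inf_{z\in A}(f(z)+\sigma_C(\cdot-z))$ of $\mathcal X_C$. Both classes are lattices, so they contain the pointwise *median* $\operatorname{med}(f,g,h)$ of any three members.

The Gâteaux derivative is denoted by $\nabla f$, and $\nabla f(U)$ is the set of its values at those points of $U$ where it exists. Its level sets are Borel. A Borel set is *Haar null* [5] if some Borel probability vanishes on all its translates. Given a Haar null set $H$ off which $f$ is Gâteaux differentiable, the *oscillation* $\Omega^f_H(x)$ consists of the $w^*$ limits of $\nabla f(x_n)$ with $x_n\to x$ and $x_n\notin H$. By Thibault's theorem [15], the Clarke subdifferential is
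$$\partial_cf(x)=\overline{\operatorname{conv}}^{\,w^*}\Omega_H^f(x).\tag{1}$$

Borwein and Wang [4, Theorem 1] proved that $\partial_cf\equiv C$ for generic $f\in\mathcal N_C$. For infinite dimensional $E$ with Gâteaux differentiable norm, they deduced that the generic nonexpansive function has $\Omega_H^f\equiv B^*$ [4, Theorem 2]. Their argument reaches the interior of $B^*$ only through $w^*$ limits of extreme points. It leaves open, for instance, whether a generic nonexpansive function on $\ell_2$ has even one gradient of norm less than one.

We ask which functionals really are gradients of the generic function, and on how large a set. Theorem 1 shows that the first question always has a definite answer. Theorems 2 and 3 answer both questions for nonexpansive functions on infinite dimensional uniformly smooth spaces and $\mathcal C(K)$ spaces.

## 2. Main results

For a finite dimensional subspace $F\subset E$, let $\|p\|_F$ be the norm of $p|_F$. For $0<a<b\le\infty$ put
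$$\beta_F(f,x,p;a,b):=\sup\Big\{\frac{|f(x+v)-f(x)-p(v)|}{\|v\|}\ \Big|\ v\in F,\ a\le\|v\|\le b\Big\},$$
with $\sup\emptyset=0$. For nonexpansive $f$ and $g$,
$$|\beta_F(f,x,p;a,b)-\beta_F(g,y,q;a,b)|\le\tfrac2a\big(\rho(f,g)+\|x-y\|\big)+\|p-q\|_F.\tag{2}$$

Let $p\in C$ and $0<\varepsilon<1$. A *model* for $(p,F,\varepsilon)$ is a pair $\phi\in\mathcal X_C$, $\eta>0$ such that:

**(M1)** $\phi(0)=0$ and $\beta_F(\phi,0,p;1,\infty)\le\varepsilon$.

**(M2)** If $g\in\mathcal X_C$ and $|g-\phi|\le\eta$ on $2B$, then for each $a\in(0,1)$ there is $y\in\varepsilon B$ with $\beta_F(g,y,p;a,1)\le\varepsilon$.

Let $R(C)$ be the set of $p\in C$ having a model for every $F$ and $\varepsilon$. It does not depend on $A$.

**Theorem 1.** *The set $R(C)$ is $w^*$-compact and contains $\operatorname{ext}C$. In $(\mathcal N_C,\rho)$, the set*
$$\{f\mid\nabla f(U)=R(C)\text{ for every nonempty open }U\subset A\}$$
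*is residual.*

*Proof.* Let $D$ be a countable dense subset of $E$.

(a) *$R(C)$ is closed.* If $\|p-q\|_F\le\varepsilon/2$, a model for $(q,F,\varepsilon/2)$ is a model for $(p,F,\varepsilon)$.

(b) *Generically $\nabla f(A)\subset R(C)$.* Suppose $(p,F,\varepsilon)$ has no model, and put $\delta:=\varepsilon/6$. For $x\in D$ and rational $b>0$ with $B(x,2b)\subset A$, the set
$$\Phi_{x,b}:=\Big\{f\in\mathcal N_C\ \Big|\ \inf_{y\in B(x,\delta b)}\beta_F(f,y,p;a,b)\le\delta\text{ for all }a\in(0,b)\Big\}$$
is closed by (2). Every $f$ having a gradient $q$ with $\|q-p\|_F<\delta$ lies in one of these sets.

Assume that $\Phi_{x,b}$ contains a closed ball with centre $f_0$. Translating, dilating and adding a constant, we arrange that $x=0$, $b=1$ and $f_0(0)=0$. Call the radius $\eta$, and extend $f_0$ to $E$. Then $|f_0-p|\le3\delta$ on $F\cap B$, so $|f_0-p|\le5\delta$ on $T:=(F\cap B)+\delta B$. Thus
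$$\phi:=\operatorname{med}(p-5\delta,f_0,p+5\delta)$$
satisfies (M1) and equals $f_0$ on $T$. If $g\in\mathcal X_C$ and $|g-\phi|\le\eta$ on $2B$, then $\operatorname{med}(f_0-\eta,g,f_0+\eta)$ belongs to $\Phi_{0,1}$ and equals $g$ on $T$. This gives (M2), a contradiction.

So the generic $f$ has no gradient in the neighbourhood $\{q\mid\|q-p\|_F<\delta\}$ of $p$. Countably many such neighbourhoods cover $C\setminus R(C)$.

(c) *Extreme points.* By (b) and [4, Theorem 1], some $f$ has $\nabla f(A)\subset R(C)$ and $\partial_cf\equiv C$. By (a) and (1), $C$ is the $w^*$-closed convex hull of $R(C)$. Milman's theorem gives $\operatorname{ext}C\subset R(C)$.

(d) *Windows.* Take increasing finite dimensional subspaces $F_n$, $n\ge1$, with dense union. Put $\varepsilon_n:=2^{-n}$, and let $Q$ be a countable $w^*$-dense subset of $R(C)$. For $q\in Q$ fix a model $(\phi_{n,q},\eta_{n,q})$ for $(q,F_n,\varepsilon_n)$. Call $(x,r)$, with $x\in D$ and $r>0$ rational, an *$(n,q)$-window* of $f$ if $B(x,3r)\subset A$ and
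$$\sup_{w\in2B}\Big|\frac{f(x+rw)-f(x)}r-\phi_{n,q}(w)\Big|<\eta_{n,q}.$$
This condition is open in $f$. It can be produced by the truncation used in [4]:
$$\psi:=f(x)+r\phi_{n,q}\big((\cdot-x)/r\big),\qquad\tilde f:=\operatorname{med}(f-4r,\psi,f+4r).\tag{3}$$
Indeed $\tilde f=\psi$ on $B(x,2r)$ and $\rho(\tilde f,f)\le4r$. Hence the generic $f$ has, for each $q\in Q$ and each nonempty open $U\subset A$, a $(1,q)$-window with $B(x,3r)\subset U$.

We claim that the generic $f$ also has the following property. If $(x,r)$ is an $(n,q)$-window, $q'\in Q$ and $\|q-q'\|_{F_n}\le\varepsilon_n$, then there is an $(n+1,q')$-window $(x',r')$ with
$$r'<r/2,\qquad\|x'-x\|<2\varepsilon_nr,\qquad\beta_{F_n}(f,x',q;r',r)<2\varepsilon_n.\tag{4}$$

Fix one of the countably many tuples $(x,r,n,q,q')$. Let $O$ be the set of functions having the first window, and $O'$ the open set of functions having some such second window. It suffices to show $O\subset\overline{O'}$.

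Given $f\in O$ and a small rational $r'$, (M2) and (2) provide $x'\in D$ satisfying (4). Perform (3) with $(x',r',n+1,q')$. By (M1),
$$\beta_{F_n}(\psi,x',q;r',r)\le\varepsilon_{n+1}+\varepsilon_n<2\varepsilon_n.$$
The function $\tilde f$ lies pointwise between $f$ and $\psi$, and all three agree at $x'$. So (4) holds for $\tilde f$. Thus $\tilde f\in O'$, and the claim follows.

(e) *Attainment.* Let $f$ have the two properties in (d), and let $p\in R(C)$. Choose $q_n\in Q$ with $\|q_n-p\|_{F_n}\le\varepsilon_n/2$. We obtain $(n,q_n)$-windows $(x_n,r_n)$, linked by (4), with $B(x_1,3r_1)\subset U$. Their centres converge to a point $x\in U$ with $\|x-x_n\|\le4\varepsilon_nr_n$. By (2) and (4),
$$\beta_{F_n}(f,x,p;r_{n+1},r_n)\le7\varepsilon_n.$$
So $f$ has derivative $p(v)$ at $x$ in each direction $v\in\bigcup F_n$. Since $f$ is Lipschitz, $\nabla f(x)=p$. $\square$

The extreme points of $B^*$ are $w^*$-dense when $E$ is infinite dimensional with Gâteaux differentiable norm [4, Lemmas 4 and 5]. This is also true for $L_1[0,1]$, where they are the functions of modulus one. Hence:

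**Corollary 1.** *Let $E$ be $L_1[0,1]$, or an infinite dimensional separable space with Gâteaux differentiable norm. The generic nonexpansive $f$ has $\nabla f(U)=B^*$ for every nonempty open $U\subset A$.*

The closest earlier results are [4, Theorem 2], which gives $w^*$-density of the gradients for smooth norms, and the generic descriptions of subdifferentials in [3]. Dymond and Maleva [8] show that the difference quotients of a typical nonexpansive mapping approximate every operator of norm at most one from a given separable space of operators. They do so at points of nondifferentiability. Particular functions with very large ranges of derivatives or subdifferentials are constructed in [2] and [6]. Theorem 1 concerns exact values of the derivative, on every open set, for generic functions.

We next give two upper bounds for $R(C)$.

**Lemma 1.** (i) *If $\dim E<\infty$, then $R(C)=\overline{\operatorname{ext}C}$.*

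(ii) *Let $\|e\|=1$ and $p\in R(B^*)$. If $E=\mathbb Re\oplus_1Y$, then $p(e)\in\{-1,1\}$. If $E=\mathbb Re\oplus_\infty Y$, then $p(e)\in\{-1,0,1\}$.*

*Proof.* (i) Let $d:=\dim E\ge1$, and suppose $p\in R(C)$ has distance $\delta>0$ from $\operatorname{ext}C$. By compactness there is $\kappa>0$ such that any $d+1$ unit functionals all have modulus at least $\kappa$ at some common unit vector. Take a model $(\phi,\eta)$ for $(p,E,\varepsilon)$ with $\varepsilon<\kappa\delta$. Approximate $\phi$ on $2B$, within $\eta/2$, by
$$g:=\min_z\max_q\big(\phi(z)+q(\cdot-z)\big),$$
where $z$ and $q$ run over finite subsets of $2B$ and $\operatorname{ext}C$. Perturb the constant terms of these affine functions by less than $\eta/2$, so that no $d+2$ of them agree at any point.

By (M2) and compactness, a single $y$ satisfies $\beta_E(g,y,p;a,1)\le\varepsilon$ for all $a$. For small $v$ we have $g(y+v)-g(y)=q(v)$, where $q$ is one of at most $d+1$ fixed extreme points. For a suitable direction $v$, all of these satisfy $|(q-p)(v)|\ge\kappa\delta\|v\|$, a contradiction.

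(ii) Let $\Sigma$ be the stated set of values, and suppose $2\delta:=\operatorname{dist}(p(e),\Sigma)>0$. Take a model $(\phi,\eta)$ for $(p,\mathbb Re,\delta)$, put $\omega:=\min(1,\eta/2)$, and set
$$g(x):=\inf\big\{\omega\lceil\phi(z)/\omega\rceil+\|x-z\|\ \big|\ z\in3B\cap(\omega\mathbb Ze+Y)\big\}.$$
Then $|g-\phi|\le2\omega$ on $2B$. Sort the points $z$ into finitely many classes, according to their $e$-coordinate and the value of $\lceil\phi(z)/\omega\rceil$. Along a line $y+se$, the infimum over one class has the form $c+|s-s_0|$ in the first case and $c+\max(|s-s_0|,c')$ in the second.

So $g(y+se)-g(y)$ always equals one of $N$ expressions $\alpha_i+\sigma_is$, where $\sigma_i\in\Sigma$ and $N$ does not depend on $y$. If $y$ is given by (M2), each $s\in[a,1]$ satisfies $\delta s\le|\alpha_i|\le3s$ for some $i$. Hence $1/a\le(3/\delta)^N$, which is false for small $a$. $\square$

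**Corollary 2.** *On $\ell_1$ we have $R(B^*)=\{-1,1\}^{\mathbb N}$. On $c_0$ we have $R(B^*)=\{0\}\cup\{\pm e_n^*\mid n\in\mathbb N\}$.*

In every example so far, $R(C)$ is the closure of $\operatorname{ext}C$. This fails on $\mathcal C[0,1]$. To prove that, and to measure the level sets of $\nabla f$, we need models whose tolerance does not depend on $F$. A set is *$\eta$-separated* if distinct points of it are at distance at least $\eta$.

Let $\dim E=\infty$. Call a linear subspace $\mathcal Z\subset E^*$ *robust* if there are finite dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ with dense union, and numbers $\eta(\varepsilon)\in(0,\varepsilon]$ for $0<\varepsilon<1$, with the following property. For every $\varepsilon$, every $n$ and every $p\in\mathcal Z$ with $\|p\|\le1-\varepsilon$, there is a nonexpansive $\phi:E\to\mathbb R$ such that:

**(R1)** $\phi(x+v)=\phi(x)+p(v)$ for $x\in E$ and $v\in F_n$.

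**(R2)** Let $(g_i)_{i\in I}$ be finitely many nonexpansive functions with $|g_i-\phi|\le\eta(\varepsilon)$ on $2B$. Let $\nu$ be a probability on $I$, and let $0<a<1$. Then $B$ contains an infinite $\eta(\varepsilon)$-separated set of points $y$ with
$$\nu\{i\mid\beta_{F_n}(g_i,y,p;a,1)\le\varepsilon\}\ge1-\varepsilon.$$

Fix a robust $\mathcal Z$, a countable $w^*$-dense subset $Q$ of $\mathcal Z\cap B^*$, and a countable dense set $D\subset\bigcup F_n$ containing $0$. For $k\ge7$ put
$$t_k:=2^{-k},\qquad\eta_k:=\eta(t_k^8),\qquad P_k:=(1-t_k^5)Q.$$
For $q\in P_k$, let $\phi_{k,q,n}$ be the function associated with $t_k^8$, $n$ and $q$, normalized to vanish at $0$.

The next lemma inserts these functions near a translate of every suitable finite set, all at one scale. Using separated translates of finite sets to defeat all measures is a familiar device; see [14].

**Lemma 2.** *Let $k\ge7$ and $t:=t_k$. Let $g:A\to\mathbb R$ be $(1-\gamma)$-Lipschitz, where $0<\gamma\le1$. Let $\omega,r>0$, put $m:=r/t^3$ and $l:=r/t^4$, and assume*
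$$2(l+5r)+4m/\gamma\le\omega/2.\tag{5}$$
*Then there is $\tilde g\in\mathcal N_{B^*}$ with $\rho(\tilde g,g)\le2m$ and the following property.*

*Let $n\le n'$, let $S\subset D\cap F_n$ be finite, and let $\nu$ be a probability on $S$. Let $z\in D$, let $b\ge\omega$ be rational, and let $p\in P_k$ and $q\in P_{k+1}$ satisfy*
$$\|p-q\|_{F_n}\le t^5,\qquad\|q+\lambda(p-q)\|_{F_n}\le1-t^6\quad(0\le\lambda\le1/t).\tag{6}$$
*Suppose that an infinite $\omega$-separated set of points $h\in B(z,2b)$ satisfy, for all $s\in S$,*
$$B(h+s,b)\subset A,\qquad\beta_{F_n}(g,h+s,p;r,b)\le t^8.\tag{7}$$
*Then there are $h\in B(z,2b)$ and $S'\subset S$ with $\nu(S')\ge1-t$ such that, for each $s\in S'$, (7) holds and*
$$\tilde g(h+s+\cdot)-r\phi_{k+1,q,n'}(\cdot/r)\ \text{ is constant on }\ T:=(F_n\cap lB)+5rB.\tag{8}$$

*Proof.* (a) *Choice of translates.* Call a tuple $(n,n',S,z,b,p,q)$ as above a *task* if an infinite $\omega$-separated set of $h\in B(z,2b)$ satisfy (7) and also, for some real $\alpha=\alpha(h)$,
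$$\operatorname{dist}\big(g(h+s)-q(s)-\alpha,\ m\mathbb Z\big)\ge tm/2\qquad(s\in S).\tag{9}$$
There are countably many tasks. Choose successively one such $h$ for each, keeping the sets $h+S$ at mutual distance at least $\omega/2$. This is possible because each earlier point and each $s\in S$ exclude at most one member of the separated set.

For a given task put $\phi:=\phi_{k+1,q,n'}$ and
$$u(s):=g(h+s)-q(s),\qquad d_s:=\alpha+m\lfloor(u(s)-\alpha)/m\rfloor.$$
On the tube $h+s+T\subset A$ define $\psi_s(x):=d_s+r\phi((x-h)/r)$. Write $x=h+s+v+w$, with $v\in F_n\cap lB$ and $\|w\|\le5r$. By (R1),
$$\psi_s(x)=d_s+q(s+v)+r\phi(w/r).$$
We have $|g(h+s+v)-g(h+s)-q(v)|\le2r$. This is trivial if $\|v\|<r$, and follows from (6) and (7) otherwise. Therefore
$$|\psi_s(x)-g(x)|\le m+12r\le2m.\tag{10}$$

(b) *The functions $\psi_s$, over all tasks, form one nonexpansive function.* Take points $x,x'$ in two tubes. If the centres are at least $\omega/2$ apart, then $\|x-x'\|\ge4m/\gamma$ by (5). The required inequality then follows from (10).

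Otherwise the tubes belong to one task, and $x'=h+s'+v'+w'$ with $\sigma:=\|s-s'\|\le b$. If $d_s=d_{s'}$, we use that $\phi$ is nonexpansive. If not, (9) gives
$$d_s-d_{s'}=\lambda\big(u(s)-u(s')\big)\quad\text{with }0<\lambda\le1/t,\qquad|u(s)-u(s')|\ge tm.$$
Since $u$ is $2$-Lipschitz, $\sigma\ge r$. By (7), $u(s)-u(s')$ is within $t^8\sigma$ of $(p-q)(s-s')$. Hence $tm\le2t^5\sigma$, that is, $r\le2t^7\sigma$ and $l\le2t^3\sigma$.

The vector $\zeta:=s+v-s'-v'$ therefore has norm at least $\sigma/2$. Using (6),
$$\begin{aligned}|\psi_s(x)-\psi_{s'}(x')|&\le|(q+\lambda(p-q))(\zeta)|+\lambda|(p-q)(v-v')|+t^7\sigma+10r\\&\le(1-t^6)\|\zeta\|+12r+t^7\sigma\\&\le\|\zeta\|-10r\ \le\ \|x-x'\|.\end{aligned}$$
The third inequality holds because $22r+t^7\sigma\le45t^7\sigma\le t^6\sigma/2$.

(c) *Conclusion.* Extend the function in (b) to a nonexpansive $\psi$, and put $\tilde g:=\operatorname{med}(g-2m,\psi,g+2m)$. By (10) and (R1), (8) holds for every task.

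Now take data as in the statement. For fixed $h$ and $s$, a uniformly chosen $\alpha\in[0,m)$ violates (9) with probability $t$. So for each $h$, some $\alpha$ satisfies (9) on a set $S'$ with $\nu(S')\ge1-t$. Infinitely many $h$ share one $S'$, and then $(n,n',S',z,b,p,q)$ is a task. $\square$

We now correct the gradient repeatedly with summable losses of measure, in the spirit of Alberti's Lusin theorem [1].

**Proposition 1.** *Let $\mathcal Z$ be robust. For generic $f\in\mathcal N_{B^*}$, the set $\{x\in U\mid\nabla f(x)=p\}$ is not Haar null for any $p\in\mathcal Z\cap B^*$ and any nonempty open $U\subset A$.*

*Proof.* (a) *The residual set.* For $k\ge7$ and rational $\omega>0$, let $G_{k,\omega}$ be the union of the open balls with centre $\tilde g$ and radius $\eta_{k+1}r/2$, over all $g$, $\gamma$ and rational $r$ allowed in Lemma 2. It is dense, because $(1-\gamma)f\to f$ as $\gamma\to0$ and $r$ may be arbitrarily small. Let $f$ belong to every $G_{k,\omega}$.

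Given $U$, choose $h_6\in D$ and a rational $r_6>0$ with $B(h_6,6r_6)\subset U$. For $k\ge7$ choose successively a rational $\omega_k\le\eta_kr_{k-1}/10$, and then $g_k,\tilde g_k,r_k$ witnessing $f\in G_{k,\omega_k}$. With $l_k:=r_k/t_k^4$ we have $r_k\le l_k\le r_{k-1}/10$ and
$$\rho(f,\tilde g_k)\le\eta_{k+1}r_k/2,\qquad\rho(f,g_k)\le3t_kl_k\le\omega_k.\tag{11}$$
In particular $\rho(g_k,\tilde g_{k-1})\le\eta_kr_{k-1}$ for $k\ge8$.

(b) *Discretization.* Fix $p$ and a Borel probability on $E$. We must find a translate of the level set with positive measure. After conditioning and translating, we may suppose that the probability is the law of a random vector $X$ with values in a compact subset of $(r_7/2)B$.

Put $X_7:=0$ and $n_7:=0$. For $k\ge8$ choose $n_k>n_{k-1}$ and a random vector $X_k$, with finitely many values in $D\cap F_{n_k}$, such that $\|X-X_k\|\le r_k/2$. Choose $q_k\in Q$ with $\|q_k-p\|_{F_{n_k}}\le t_k^8$, and set
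$$p_k:=(1-t_k^5)q_k,\qquad\phi_k:=\phi_{k,p_k,n_k}.$$
The pair $(p_k,p_{k+1})$ satisfies (6) on $F_{n_k}$ with $t=t_k$. Indeed, the two norms there are at most $\frac{31}{32}t^5+2t^8$ and $1-\frac1{32}t^5+3t^7$.

(c) *Induction.* We construct points $h_k$ and decreasing events $W_k$, starting from the sure event $W_6$, with
$$\|h_k-h_{k-1}\|\le3r_{k-1},\qquad\Pr(W_k)\ge(1-t_k)^2\Pr(W_{k-1}).$$
Put $x_k:=h_k+X_k$ and $T_k:=(F_{n_k}\cap l_kB)+5r_kB$. On $W_k$ we require
$$\beta_{F_{n_k}}(g_k,x_k,p_k;r_k,r_{k-1})\le t_k^8,\tag{12}$$
$$\tilde g_k(x_k+\cdot)-r_k\phi_{k+1}(\cdot/r_k)\text{ is constant on }T_k.\tag{13}$$

For $k=7$ apply Lemma 2 with $n=0$, $n'=n_8$, $S=\{0\}$, $z=h_6$ and $b=r_6$. The inequality in (7) is vacuous, and Riesz's lemma supplies the separated set.

For $k\ge8$, let $I$ be the set of values of $X_k$ on $W_{k-1}$, and let $\nu$ be its conditional law. The vector $X_k-X_{k-1}$ lies in $F_{n_k}\cap r_{k-1}B$. By (13) for $k-1$, (R1) and (a), each function
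$$w\mapsto g_k(h_{k-1}+s+r_{k-1}w)/r_{k-1}\qquad(s\in I)$$
is, up to an additive constant, within $\eta_k$ of $\phi_k$ on $2B$. Apply (R2) with $a=r_k/r_{k-1}$, and pass to infinitely many $y$ sharing one set $S$ of good indices. Then $\nu(S)\ge1-t_k$, and an infinite $\omega_k$-separated set of $h\in B(h_{k-1},r_{k-1})$ satisfy (7) on $S$, with $b=r_{k-1}$.

Take $z\in D\cap B(h_{k-1},r_{k-1})$. Lemma 2, with $n=n_k$, $n'=n_{k+1}$ and $\nu$ conditioned on $S$, gives $h_k$ and $S'$. Put $W_k:=W_{k-1}\cap\{X_k\in S'\}$.

(d) *The limit.* Let $h:=\lim h_k$, which is not random. The event $\bigcap W_k$ has positive probability. On it, the point $x:=h+X$ lies in $U$ and $\|x-x_k\|\le4r_k$.

Let $v\in F_{n_k}$. If $r_k\le\|v\|\le l_k$, then $x$ and $x+v$ lie in $x_k+T_k$. By (13), (R1) and (11),
$$|f(x+v)-f(x)-p_{k+1}(v)|\le\eta_{k+1}r_k\le t_k\|v\|.$$
If $l_k\le\|v\|\le r_{k-1}$, then (11) and (12) give
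$$|f(x+v)-f(x)-p_k(v)|\le t_k^8\|v\|+6t_kl_k+8r_k\le8t_k\|v\|.$$
As $k$ varies, these ranges cover all small scales. Hence $\nabla f(h+X)=p$ with positive probability. $\square$

To verify robustness we use the principle, familiar from [9] and [13], that almost maximal slope in one direction controls a function in other directions.

**Lemma 3.** *Let $c,\varepsilon>0$, and let $\nu$ be a probability on a finite set $I$. Let $u_i:[-2c,2c]\to\mathbb R$, $i\in I$, be nonexpansive with $|u_i(s)-s|\le c^2\varepsilon/2$. Then there is $s\in[-c,c]$ such that*
$$|u_i(s+\tau)-u_i(s)-\tau|\le c|\tau|\qquad(|\tau|\le c)\tag{14}$$
*for a set of indices of measure at least $1-\varepsilon$.*

*Proof.* The function $1-u_i'\ge0$ has integral at most $c^2\varepsilon$. By the one-sided maximal inequality, used on each side, (14) fails for a set of $s\in[-c,c]$ of length at most $2c\varepsilon$. Apply Fubini's theorem. $\square$

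**Theorem 2.** *Let $E$ be infinite dimensional, separable and uniformly smooth. For generic $f\in\mathcal N_{B^*}$, the set $\{x\in U\mid\nabla f(x)=p\}$ is not Haar null for any $p\in B^*$ and any nonempty open $U\subset A$.*

*Proof.* We show that $E^*$ is robust, for any choice of $(F_n)$. Given $\varepsilon$, uniform smoothness provides $N\ge1$ such that
$$\|Ne+v\|\le N+q(v)+\varepsilon/2\quad\text{whenever }\|e\|=\|q\|=q(e)=1,\ \|v\|\le1.$$
Put $c:=\varepsilon/(16N)$ and $\eta:=c^2\varepsilon/2$. Given $p$ and $n$, add to $p$ a functional vanishing on $F_n$ so as to obtain $q$ of norm one. By reflexivity, $q(e)=1$ for some unit vector $e$. The function $\phi:=q$ satisfies (R1).

Let $g_i$ be as in (R2), and let $\|y_0\|\le1/2$. Apply Lemma 3 to $u_i(s):=g_i(y_0+se)-q(y_0)$, and put $y:=y_0+se$. Suppose $i$ satisfies (14). For $\|v\|\le c/N$ and $\tau:=N\|v\|$,
$$g_i(y+\tau e)-\|\tau e-v\|\le g_i(y+v)\le g_i(y-\tau e)+\|\tau e+v\|.$$
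Hence $|g_i(y+v)-g_i(y)-q(v)|\le c\tau+\varepsilon\|v\|/2\le\varepsilon\|v\|$. For $c/N\le\|v\|\le1$ the same quantity is at most $2\eta\le\varepsilon\|v\|$.

Finally let $y_0$ run through an infinite $\frac14$-separated subset of $\frac12B$. The resulting points $y$ are $\frac18$-separated, which proves (R2). $\square$

Now let $K$ be an infinite compact metric space and $K'$ its set of accumulation points. Let $M(K')\subset\mathcal C(K)^*$ be the space of signed measures carried by $K'$. In place of smoothness we use Ramsey's theorem, which makes a Lipschitz function almost invariant under shifts of a profile along a subsequence. Kalton [10] used Ramsey's theorem on interlacing sets in a related way.

**Lemma 4.** *The subspace $M(K')$ of $\mathcal C(K)^*$ is robust.*

*Proof.* (a) *Coordinates.* Let $K_0$ be a countable dense subset of $K'$. The functions that are constant near each point of $K_0$ form a dense subspace of $\mathcal C(K)$. To see this, compose $x\in\mathcal C(K)$ with $s\mapsto\int_0^s1_{\mathbb R\setminus O}$, where $O\supset x(K_0)$ is open and of small length. Choose the $F_n$ inside this subspace.

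Given $\varepsilon$, put $c:=\varepsilon/60$ and $\eta:=c^2\varepsilon/2$. Fix $F:=F_n$ and $p\in M(K')$ with $\|p\|\le1-\varepsilon$. In $F^*$, the convex hull of $\{\pm\delta_z\mid z\in K_0\}$ is symmetric, and its closure contains $p/(1-\varepsilon)$. So the hull itself contains $p$. Thus
$$p(v)=\sum_{j=1}^J\lambda_jv_j\quad(v\in F),\qquad v_j:=\theta_jv(z_j),$$
with $z_j\in K_0$, $\theta_j=\pm1$, $\lambda_j\ge0$ and $\sum\lambda_j=1$. Put also $z_0:=z_1$, $\theta_0:=1$ and $v_0:=v(z_0)$.

Each $z_j$ is an accumulation point. Hence there are pairwise disjoint nonempty open sets $O_{j,\mathbf n}$, for $0\le j\le J$ and $\mathbf n\in\mathbb N^J$, that miss $z_1,\dots,z_J$ and are such that every $v\in F$ equals $v(z_j)$ on $O_{j,\mathbf n}$. Choose $e_{j,\mathbf n}$ of norm one, vanishing off $O_{j,\mathbf n}$, with $\theta_je_{j,\mathbf n}\ge0$. For $v\in F$ and finitely supported coefficients,
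$$\Big\|v+\sum x_{j,\mathbf n}e_{j,\mathbf n}\Big\|=\max\Big(\|v\|,\ \max_{j,\mathbf n}|v_j+x_{j,\mathbf n}|\Big).\tag{15}$$

(b) *Profiles.* Let $|\cdot|$ be the maximum norm on $\mathbb R^J$. For $1\le j\le J$ put
$$\pi_j(\xi):=\xi_j-\sum_i\lambda_i\xi_i,\qquad\chi_b(\xi):=\operatorname{med}(0,b-|\xi|,1),\qquad V_j:=\tfrac18\chi_4\pi_j.$$
Then $\sum\lambda_j\pi_j=0$, $|V_j|\le3/4$, and $V_j$ is $2$-Lipschitz. For $|s|\le2c$ set
$$Y_0(\xi,s):=\chi_1(\xi),\qquad Y_j(\xi,s):=V_j(\xi)+s\chi_2(\xi).$$

A *placement* $\mathbf m$ of order $N$ consists of strictly increasing maps $m_1,\dots,m_J:\{-4N,\dots,4N\}\to\mathbb N$. Write $\mathbf m(\mathbf k):=(m_1(k_1),\dots,m_J(k_J))$ and
$$y_{\mathbf m}(s):=\sum_{j=0}^J\ \sum_{\mathbf k\in\mathbb Z^J,\ |\mathbf k|\le4N}Y_j(\mathbf k/N,s)\,e_{j,\mathbf m(\mathbf k)}.$$
This is a unit vector, and it depends nonexpansively on $s$.

(c) *The function $\phi$.* For placements $\mathbf m,\mathbf m'$ of any orders $N,N'$, and for $v\in F$, we claim that
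$$|s-s'+p(v)|\le\Delta:=\|y_{\mathbf m}(s)-y_{\mathbf m'}(s')+v\|.\tag{16}$$
By (15), $\|v\|\le\Delta$. If $\Delta\ge1/2$, the left side is at most $4c+(1-\varepsilon)\Delta\le\Delta$.

Suppose $\Delta<1/2$. The coefficient of $y_{\mathbf m}(s)$ at $(0,\mathbf m(\mathbf 0))$ is $1$, so by (15) that of $y_{\mathbf m'}(s')$ is positive. Thus $\mathbf m(\mathbf 0)=\mathbf m'(\mathbf k)$ with $|\mathbf k|<N'$. The coordinates $(j,\mathbf m(\mathbf 0))$ now give
$$\big|v_j+s-s'-\tfrac18\pi_j(\mathbf k/N')\big|\le\Delta\qquad(1\le j\le J).$$
Averaging with the weights $\lambda_j$ proves (16).

Consequently
$$\phi(x):=\inf_{\mathbf m,\ |s|\le2c,\ v\in F}\big(s+p(v)+\|x-y_{\mathbf m}(s)-v\|\big)$$
is finite and nonexpansive, satisfies (R1), and has $\phi(y_{\mathbf m}(s))=s$.

(d) *Ramsey's theorem.* Let $g_i$, $\nu$ and $a$ be as in (R2), and take an integer $N\ge4/(\varepsilon a)$. A set of $J(8N+1)$ positive integers, cut into $J$ consecutive blocks of equal size, defines a placement of order $N$. The functions $u_{i,\mathbf m}(s):=g_i(y_{\mathbf m}(s))$ are nonexpansive and within $\eta$ of $s$. They therefore form a totally bounded family. By Ramsey's theorem there is an infinite $M\subset\mathbb N$ such that
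$$|u_{i,\mathbf m}-u_{i,\mathbf m'}|\le1/N\qquad(i\in I)\tag{17}$$
whenever $\mathbf m$ and $\mathbf m'$ arise in this way from subsets of $M$.

Choose strictly increasing maps $m_j:\{-5N,\dots,5N\}\to M$, each range lying below the next. For $\mathbf l\in\mathbb Z^J$ with $|\mathbf l|\le N$, let $y_{\mathbf l}(s)$ be the vector of the placement $\mathbf k\mapsto\mathbf m(\mathbf k+\mathbf l)$. Its coefficient at $(j,\mathbf m(\mathbf k))$ is $Y_j((\mathbf k-\mathbf l)/N,s)$, and (17) applies to all these placements. Apply Lemma 3 to $u_i:=g_i(y_{\mathbf 0}(\cdot))$ to obtain $s$, and put $y:=y_{\mathbf 0}(s)$.

(e) *Translation by $v$ is almost a shift.* Let $v\in F$ with $a\le\|v\|\le c/21$. Let $\mathbf l$ be $-8N(v_1,\dots,v_J)$ with each coordinate rounded towards zero, and put $\zeta:=\mathbf l/N$. Then
$$|\zeta|\le8\|v\|\le1,\qquad\big|v_j+\tfrac18\pi_j(\zeta)-p(v)\big|\le1/N\quad(1\le j\le J).$$
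Put $\tau:=20\|v\|$, and let $\sigma$ be either of $p(v)\pm\tau$, so that $|\sigma|\le21\|v\|\le c$. We claim that
$$\|y+v-y_{\mathbf l}(s+\sigma)\|\le\tau+8c\|v\|+1/N.\tag{18}$$

By (15) it suffices to bound $|v_j+Y_j(\xi,s)-Y_j(\xi',s+\sigma)|$, where $\xi':=\xi-\zeta$. For $j=0$ this is at most $9\|v\|$. For $j\ge1$ the expression is
$$\big[v_j+V_j(\xi)-V_j(\xi')\big]-\sigma\chi_2(\xi')+s\big(\chi_2(\xi)-\chi_2(\xi')\big).$$
The last term has modulus at most $8c\|v\|$. If $|\xi'|>2$, the middle term vanishes and the bracket has modulus at most $17\|v\|$. If $|\xi'|\le2$, then $\chi_4=1$ at both $\xi$ and $\xi'$, so the bracket is within $1/N$ of $p(v)$. Moreover $p(v)-\sigma\chi_2(\xi')$ is a convex combination of $p(v)$ and $\mp\tau$, so it has modulus at most $\tau$. This proves (18).

Let $i$ satisfy (14). Use (18) with $\sigma=p(v)-\tau$ to bound $g_i(y+v)$ from above, and with $\sigma=p(v)+\tau$ to bound it from below. Together with (17) and (14), this gives
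$$|g_i(y+v)-g_i(y)-p(v)|\le29c\|v\|+2/N\le\varepsilon\|v\|.$$
For $v\in F$ with $c/21\le\|v\|\le1$, the left side is at most $2\eta\le\varepsilon\|v\|$ by (R1). Hence $\beta_F(g_i,y,p;a,1)\le\varepsilon$.

Finally, repeat the choice of the $m_j$ in infinitely many disjoint parts of $M$. The resulting unit vectors $y$ have disjoint supports, so they are $1$-separated. This proves (R2). $\square$

**Theorem 3.** *Let $E=\mathcal C(K)$, where $K$ is an infinite compact metric space. Then*
$$R(B^*)=\{\pm\delta_z\mid z\in K\setminus K'\}\ \cup\ \big(M(K')\cap B^*\big).$$
*For generic $f\in\mathcal N_{B^*}$, every gradient belongs to this set, and each member of this set is the gradient on a non-Haar-null subset of every nonempty open $U\subset A$.*

*Proof.* Let $p\in R(B^*)$. For an isolated point $z$, Lemma 1(ii) with $e=1_{\{z\}}$ gives $p(\{z\})\in\{-1,0,1\}$. So either $p=\pm\delta_z$ for an isolated $z$, or $p$ vanishes on the countable set $K\setminus K'$. This proves one inclusion.

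Take $f$ satisfying the conclusions of Theorem 1 and Proposition 1, with $\partial_cf\equiv B^*$. By Lemma 4, every member of $M(K')\cap B^*$ is attained on a non-Haar-null subset of $U$.

Suppose $z$ is isolated and $\{x\in U\mid\nabla f(x)=\delta_z\}$ is Haar null. Include this set in $H$. Every gradient on $U\setminus H$ is then nonpositive at $1_{\{z\}}$, which contradicts (1). The same argument applies to $-\delta_z$. Since $\nabla f(U)=R(B^*)$, the other inclusion follows. $\square$

**Corollary 3.** *Let $K$ be an infinite compact metric space. The generic nonexpansive function on $A\subset\mathcal C(K)$ has $\Omega_H^f\equiv R(B^*)$ for every Haar null $H$ off which it is differentiable. This set equals $B^*$ exactly when $K$ has no isolated points.*

Thus the conclusion of [4, Theorem 2(i)] holds on $\mathcal C[0,1]$, although the extreme points $\pm\delta_z$ form a $w^*$-closed proper subset of the dual ball. On the space of convergent sequences, the generic gradients are the signed coordinate functionals together with the whole segment $[-1,1]\cdot\lim$.

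A Gaussian measure fixed in advance detects none of the nonextreme gradients. This follows by the standard Baire method for differential inclusions; compare [7].

**Proposition 2.** *Let $\mu$ be a nondegenerate Gaussian measure on $E$. The generic $f\in\mathcal N_C$ has $\nabla f(x)\in\operatorname{ext}C$ for $\mu$-almost every $x\in A$.*

*Proof.* Lipschitz functions are Gâteaux differentiable $\mu$-almost everywhere [11]. Choose Cameron–Martin vectors $v_j$ with dense span and $\sum\|v_j\|^2\le1$. The function $h(p):=\sum p(v_j)^2$ is $w^*$-continuous and strictly convex on $C$. Let $\hat h$ be its upper concave envelope. Then $\Psi:=\hat h-h$ is concave and upper semicontinuous, takes values in $[0,1]$, and vanishes exactly on $\operatorname{ext}C$ [12].

If $f_n\to f$ in $\mathcal N_C$, integration by parts along lines shows that $(\nabla f_n(\cdot)(v_j))_j$ converges weakly to $(\nabla f(\cdot)(v_j))_j$ in $L_2(\mu|_A;\ell_2)$. By the lemmas of Mazur and Fatou, $\mathcal I(f):=\int_A\Psi(\nabla f)\,d\mu$ is upper semicontinuous.

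Given $f$ and $\varepsilon,\omega>0$, choose a compact $L\subset A$ with $\mu(A\setminus L)<\varepsilon$, and a finite $\omega/4$-net $S\subset L$. Put
$$g:=\min\Big(f+\omega,\ \min_{z\in S}\big(f(z)+\sigma_C(\cdot-z)\big)\Big).$$
Then $\rho(f,g)\le\omega$, and near $L$ the function $g$ equals the inner minimum. Gradients of $\sigma_C$ are extreme points of $C$, so $\mathcal I(g)<\varepsilon$. Hence each set $\{\mathcal I<\varepsilon\}$ is open and dense, and $\{\mathcal I=0\}$ is residual. $\square$

For example, on $\ell_2$ the generic nonexpansive function satisfies $\|\nabla f\|=1$ almost everywhere for a preassigned nondegenerate Gaussian measure. Yet its set of critical points is not Haar null in any ball of $A$. The two facts are compatible because the residual set in Proposition 2 depends on the measure.

Two questions remain open. We have no geometric formula for $R(B^*)$ valid for all norms. We also do not know whether Theorem 2 holds when the norm is merely Gâteaux differentiable.
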